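# A Short Proof of a Corrected Convergence Theorem for Gergel's Diagonal Global Optimization Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We re-examine the global convergence theorem of Gergel (1997) for functions with Lipschitzian first derivatives on a box. As printed, the theorem is false, and we give two counterexamples. We then give a short proof of a corrected version. Suppose that the upper limit of the algorithm's estimates of the Lipschitz constant $L$ of the derivatives exceeds $4L$, a threshold lower than the original one. If all global minimizers are stationary, for instance interior, then they are exactly the limit points of the trial sequence. Without stationarity, the same argument gives explicit error bounds. The proof rests on one inequality, obtained from two Taylor expansions.

**Key words:** Global optimization, diagonal algorithms, Lipschitzian first derivatives, convergence, counterexamples.

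## 1. Introduction

Consider the problem of computing

$$f^\star=\min_{y\in D}f(y),\qquad D=\{y\in\mathbb R^N: a_j\le y_j\le b_j,\ 1\le j\le N\},\tag{1.1}$$

where $a_j<b_j$ and $f$ is differentiable. Throughout, $K$ and $L$ are positive constants, unknown to the algorithm, such that for $x,y\in D$

$$\|\nabla f(y)\|\le K,\qquad |(\nabla f(x)-\nabla f(y))\cdot(x-y)|\le L\|x-y\|^2.\tag{1.2}$$

Integrating the second condition along a segment gives Taylor's inequality

$$|f(x)-f(y)-\nabla f(y)\cdot(x-y)|\le \tfrac12L\|x-y\|^2.\tag{1.3}$$

Gergel (1997) introduced an algorithm for this problem, called MDM, within the diagonal scheme of Pintér (1986). It has a parameter $r>1$, a stopping tolerance $\varepsilon>0$, and an adaptive estimate $m$ of $L$. His main result, Theorem 2, asserts that the limit points of the trial sequence are exactly the global minimizers, provided that at some iteration after the first

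$$m>\gamma L,\qquad \gamma=\left[\frac{2(r+1)}{r-1}\right]^2\left[\frac{K}{L\varepsilon}\cdot\frac{3r+5}{r+1}+1\right].\tag{1.4}$$

*This statement cannot be proved as printed, because it is false.* The original proof assumes that all boxes have diagonal at least $\varepsilon$, although it also needs diagonals tending to zero. Moreover, it applies (1.4) at all later iterations, although $m$ can decrease. Each of these gaps leads to a counterexample.

We prove that the full conclusion holds if (1.4) is satisfied infinitely often and the global minimizers are stationary. Neither restriction can be dropped. In place of (1.4) it is enough that $\limsup m>4L$, a condition free of $K$ and $\varepsilon$. If (1.4) holds infinitely often but the minimizers are arbitrary, the conclusion survives up to errors of order $\varepsilon$.

General convergence theories for partition methods are due to Pintér (1996) and Sergeyev (1998). Kvasov, Pizzuti and Sergeyev (2003) analyse a derivative-free diagonal method under a condition imposed, at all late iterations, on the box containing a minimizer. They take from the general theory the fact that all limit points have the same value. Sergeyev and Kvasov (2015) treat Lipschitzian gradients with another diagonal method. They state convergence for sufficiently large $r$, without an explicit threshold, again referring to the general theory. We know of no other proof for MDM itself.

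The idea closest to ours is that a lower bound is needed only on a box containing a minimizer, where the gradient vanishes. It underlies the quasi branch and bound method of Dym (2020); see also Baritompa and Cutler (1994) for the use of curvature near the optimum. Our contribution is to apply it at the point where the two parabolas of MDM cross. The whole box lies within the same distance of that point as the farther end of the diagonal, so the two Taylor remainders can be compared directly. The resulting proof is direct and uses neither Gergel's lemmas nor a general convergence theorem.

Section 2 describes the algorithm, Section 3 proves convergence, and Section 4 gives the counterexamples.

## 2. Algorithm

APPROACH. The method maintains a partition of $D$ into boxes. Let a box $B$ have lower vertex $\alpha$ and upper vertex $\beta$, and put

$$\Delta=\|\beta-\alpha\|,\qquad e=(\beta-\alpha)/\Delta,$$

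$$v=f(\alpha),\quad u=f(\beta),\quad v'=\nabla f(\alpha)\cdot e,\quad u'=\nabla f(\beta)\cdot e.$$

The curvature observed on $B$ is

$$M_B=\max\left\{\frac{|u'-v'|}{\Delta},\ \frac{2(v-u+v'\Delta)}{\Delta^2},\ \frac{2(u-v-u'\Delta)}{\Delta^2}\right\}.\tag{2.1}$$

Given the current estimate $m$, set $\mu=(m^2+M_B^2)/(2m)$ and consider the parabolas

$$\varphi(\tau)=v+v'\tau-\tfrac12\mu\tau^2,\qquad \psi(\tau)=u-u'(\Delta-\tau)-\tfrac12\mu(\Delta-\tau)^2.$$

Their difference is affine. Its zero $\delta$ defines the *characteristic* $R(B)$:

$$\delta=\frac{v-u+u'\Delta+\frac12\mu\Delta^2}{\mu\Delta+u'-v'},\qquad R(B)=\varphi(\delta)=\psi(\delta).\tag{2.2}$$

In Gergel's notation, $M_B$, $\mu$ and $R(B)$ are $M_i$, $m_i$ and $R(i)$.

SCHEME. The initial partition is $\{D\}$, and the first *trials*, that is, evaluations of $f$ and $\nabla f$, are made at $a$ and $b$. Step $s\ge1$ acts on a partition into $s$ boxes.

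1. Let $M$ be the largest $M_B$ in the partition. Set $m=m(s)=rM$ if $M>0$, and $m=m(s)=1$ otherwise.
2. Select a box with the least characteristic. Denote this characteristic by $\rho(s)$ and the length of the box's diagonal by $\Delta(s)$.
3. Cut the selected box in two by the hyperplane through $\alpha+\delta e$ orthogonal to a longest edge. Make trials at the two new ends of the diagonals of the parts.

Ties may be resolved by any fixed rule. In practice the method stops when $\Delta(s)\le\varepsilon$. Statements about limit points refer to the infinite run with this test switched off.

By (1.2) and (1.3) we have $0\le M_B\le L$. Hence at every step

$$rM_B\le m,\qquad 0<m\le\max\{1,rL\},\qquad m/2\le\mu\le m.\tag{2.3}$$

## 3. Conditions of Convergence

The first lemma says that the cuts are balanced and therefore the selected boxes shrink. This is the usual exhaustiveness argument for partition methods (cf. Horst and Tuy (1990) and Lemma 1 of Gergel (1997)).

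LEMMA 1. *For every box, $0<\delta<\Delta$. Moreover, $\Delta(s)\to0$.*

*Proof.* Put $A=\varphi(0)-\psi(0)$ and $A'=\psi(\Delta)-\varphi(\Delta)$, so that $\delta/\Delta=A/(A+A')$. By (2.1),

$$A,\,A'\ge\tfrac12(\mu-M_B)\Delta^2,\qquad A+A'=\mu\Delta^2+(u'-v')\Delta\le(\mu+M_B)\Delta^2.$$

Since $\mu\pm M_B=(m\pm M_B)^2/(2m)$ and $M_B\le m/r$, both $A$ and $A'$ are positive, and

$$\theta\le\frac{\delta}{\Delta}\le1-\theta,\qquad\text{where }\ \theta=\frac12\left(\frac{r-1}{r+1}\right)^2.$$

A longest edge has squared length at least $\Delta^2/N$. Thus each part of a cut box has squared diagonal at most $(1-\theta/N)\Delta^2$, and diagonals decrease geometrically from generation to generation. Each generation contains finitely many boxes, and no box is selected twice. Hence $\Delta(s)\to0$. ∎

The next inequality is the heart of the proof.

LEMMA 2. *Let $h=\max\{\delta,\Delta-\delta\}$. For every $y\in B$,*

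$$R(B)\le f(y)+\|\nabla f(y)\|\,h-\tfrac14(m-4L)h^2.\tag{3.1}$$

*Proof.* Let $x=\alpha+\delta e$. The centre of $B$ is at distance $h-\Delta/2$ from $x$ and at most $\Delta/2$ from $y$, so $\|x-y\|\le h$. Apply (1.3) first about the end of the diagonal at distance $h$ from $x$, using the corresponding parabola in (2.2), and then about $y$:

$$R(B)\le f(x)+\tfrac12(L-\mu)h^2,\qquad f(x)\le f(y)+\|\nabla f(y)\|\,h+\tfrac12Lh^2.$$

Add these inequalities and use $\mu\ge m/2$. ∎

LEMMA 3. *There is a constant $C$ such that $f(\bar y)\le\rho(s)+2C\Delta(s)$ for every limit point $\bar y$ of the trial sequence and every $s$.*

*Proof.* Take $C=2K+\frac12\max\{1,rL\}\|b-a\|$. From $R(B)=v+v'\delta-\frac12\mu\delta^2$ and (2.3) we obtain, at every step,

$$|R(B)-f(y)|\le C\Delta\qquad(y\in B).\tag{3.2}$$

Fix a point $w$ of the box selected at step $s$. At any step $k>s$ this point lies in a box of diagonal at most $\Delta(s)$. Two applications of (3.2) give

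$$\rho(k)\le f(w)+C\Delta(s)\le\rho(s)+2C\Delta(s).$$

The trial points of step $k$ lie in the box selected at that step, so their values are at most $\rho(k)+C\Delta(k)$. Let $k\to\infty$ along trial points converging to $\bar y$, and use Lemma 1. ∎

THEOREM 1. *Assume (1.2) and suppose that $\bar m=\limsup_{s\to\infty}m(s)>4L$. Let $y^\star$ be a global minimizer and put $G=\|\nabla f(y^\star)\|$. Let $B_s$ be a box containing $y^\star$ at step $s$, chosen so that $B_{s+1}\subseteq B_s$. Then, for every limit point $\bar y$ of the trial sequence,*

$$f(\bar y)-f^\star\le\frac{G^2}{\bar m-4L},\qquad \lim_{s\to\infty}\operatorname{diam}B_s\le\frac{8G}{\bar m-4L}.\tag{3.3}$$

*In particular, if $\nabla f(y^\star)=0$, then $y^\star$ is a limit point and every limit point is a global minimizer.*

*Proof.* Limit points exist because $D$ is compact. Let $h_s$ be the number $h$ for $B_s$ at step $s$. Since $\rho(s)\le R(B_s)$, Lemmas 2 and 3 give

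$$0\le f(\bar y)-f^\star\le 2C\Delta(s)+Gh_s-\tfrac14(m(s)-4L)h_s^2.$$

Pass to a subsequence on which $m(s)\to\bar m$ and $h_s$ converges to some $h\ge0$. By Lemma 1,

$$0\le f(\bar y)-f^\star\le Gh-\tfrac14(\bar m-4L)h^2.$$

The right-hand side is at most $G^2/(\bar m-4L)$, and it is nonnegative only if $h\le4G/(\bar m-4L)$. Since $\operatorname{diam}B_s\le2h_s$, this proves (3.3).

If $G=0$, the boxes $B_s$ shrink to $y^\star$. They are therefore cut infinitely often, and each cut places new trials in them. ∎

COROLLARY 1 (corrected form of Gergel's theorem). *Assume (1.2) and let (1.4) hold at infinitely many steps.*

*(1) If all global minimizers are stationary, in particular if they lie in the interior of $D$, then the set of limit points equals the set of global minimizers.*

*(2) In any case, every limit point satisfies $f(\bar y)<f^\star+K\varepsilon/12$, and every global minimizer eventually lies in a box of diagonal less than $2\varepsilon/3$.*

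*Proof.* We have $\bar m\ge\gamma L>4L+12K/\varepsilon$ and $G\le K$. Apply Theorem 1. ∎

REMARK 1. The proofs use no property of $m$ other than (2.3). They remain valid if the algorithm replaces $m$ by the largest estimate obtained so far. For that variant, a single step with $m>4L$ suffices in Theorem 1, and a single step with (1.4) suffices in Corollary 1.

REMARK 2. The central inequality (4.10) of Gergel (1997) is $R(B)\le\min_Bf$, derived there for boxes with $\Delta\ge\varepsilon$. For such boxes it follows from (3.1) as soon as $m\ge4L+8K/\varepsilon$, because $h\ge\varepsilon/2$.

REMARK 3. Lemma 2 also covers finite runs. Suppose that the method stops at step $s$ and that $m>4L$ at this step. Then (3.1) gives $\rho(s)\le f^\star+G^2/(m-4L)$. By (2.2), the lower vertex of the selected box satisfies

$$f(\alpha)\le f^\star+\frac{G^2}{m-4L}+K\varepsilon+\tfrac12m\varepsilon^2.$$

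## 4. Counterexamples

We show that both restrictions in Corollary 1(1) are needed. In each example we run MDM on a quadratic $g$ and then subtract a smooth bump $w$ whose support contains no trial point. This does not change the run. Hiding a minimum from an algorithm is a familiar device; see Hansen, Jaumard and Lu (1992) and Stephens and Baritompa (1998).

Let $g(y)=\frac12y^THy$. For a box with centre $c$, put $q=e^THe$. Substitution in (2.1) and (2.2) gives

$$M_B=|q|,\qquad\delta=\Delta/2,\qquad R(B)=g(c)-\tfrac18(\mu+q)\Delta^2.\tag{4.1}$$

Thus every cut is a bisection. If $a=0$, the box at the origin has $g(c)=q\Delta^2/8$, so its characteristic is negative. Consequently, *a box with positive characteristic is never selected*. Note also that every trial point is an end of the diagonal of some box in every later partition.

Fix any $\varepsilon>0$. For $r\ge3$ we have $\gamma L\le16(L+4K/\varepsilon)$. Hence an estimate $m$ growing linearly in $r$ satisfies (1.4) for large $r$, provided that $K$ and $L$ do not depend on $r$. Gergel imposes the Lipschitz conditions on all of $\mathbb R^N$. To meet this requirement, multiply $g$ by a fixed smooth function of compact support that equals 1 near $D$.

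EXAMPLE 1 (stationarity cannot be dropped). Let $D=[0,1]^2$ and $g(y)=y_1y_2$. Choose $K$ and $L$ exceeding the Lipschitz constants of $g$ and $\nabla g$ by 1. All boxes are squares or rectangles with side ratio 2, so $q\in\{1,4/5\}$ and $4r/5\le m\le r$. Fix $r$ so large that (1.4) holds at *every* step.

The box containing the global minimizer $y^\star=(1,0)$ has $c_1\ge1/2$ and $c_2\ge\Delta/(2\sqrt5)$. By (4.1), its characteristic is at least

$$\frac{\Delta}{4\sqrt5}-\frac{(r+1)\Delta^2}{8},$$

which is positive for small $\Delta$. So this box is cut only finitely often. As $y^\star$ is not an end of its diagonal, some disc about $y^\star$ contains no trial point. Thus $y^\star$ is not a limit point.

Now take a smooth $w\ge0$ supported in this disc, with $w(y^\star)>0$, and so small that $w$ and $\nabla w$ are 1-Lipschitz. The function $f=g-w$ satisfies (1.2) and produces the same run. Its minimum is negative, whereas $f\ge0$ at all trial points. Hence no limit point is a global minimizer, and both conclusions of the printed theorem fail.

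EXAMPLE 2 (one iteration is not enough, even for interior minimizers). Let $D=[0,12]\times[0,2]$ and

$$g(y)=(2y_1-3y_2)(4y_1-3y_2)+\frac{\|y\|^2}{2r}.$$

On $D$, this function and its first and second derivatives are bounded uniformly in $r>1$. Let $B=[9,12]\times[0,2]$. Fix a smooth $w\ge0$, supported in the interior of $B$, such that $\min_D(g-w)<\min_Dg$ for all $r>1$. Then $f=g-w$ satisfies (1.2) with constants independent of $r$, and all its global minimizers lie in the interior of $B$.

Consider the run on $g$. A box of size $6\times2$ has $q=27/5+1/r$. A box of size $3\times2$ and all its descendants have diagonals parallel to $(3,2)$ or $(3,4)$, and so have $q=1/r$. Therefore

$$m(2)=m(3)=27r/5+1,$$

and (1.4) holds at steps 2 and 3 if $r$ is large.

At step 3 there are two $3\times2$ boxes and one $6\times2$ box. By (4.1), the former have characteristics at least $\min_Dg-13(m+1)/8$, and the latter has characteristic at most $\max_Dg-5m/2$. For large $r$, the $6\times2$ box is selected.

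From step 4 on, every box has $q=1/r$, so $m=1$. The box $B$ belongs to the partition at step 4, and its centre is $(21/2,1)$. As long as it remains uncut,

$$R(B)\ge702-13/4>0.$$

Hence it is never selected, and no trial is made in its interior. The run on $f$ is therefore the same, and $f\ge\min_Dg>f^\star$ at all trial points. Again both conclusions fail.

## 5. Conclusions

Convergence of MDM follows from inequality (3.1) together with the shrinking of the selected boxes. Under (1.2) and $\limsup m>4L$, every stationary global minimizer is a limit point, and the existence of one such minimizer forces all limit points to be optimal. For nonstationary minimizers the bounds (3.3) hold, but exact convergence can fail. It can also fail when the estimate is large at only finitely many steps. We do not claim that the constant 4 is optimal, and we have not considered Gergel's modified method MDM1.
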